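# A short proof of strong consistency for second derivative segmentation with a known number of breaks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives an elementary proof of the consistency theorem of Aue, Lee and Wang (2012). The theorem concerns a continuously differentiable curve whose second derivative is piecewise constant with a known number of breaks, observed on a uniform design. It states that the minimum description length estimates of the break points converge almost surely when the noise standard deviation is of the order of the squared maximal spacing. The main idea is to undo the differencing on which the estimates are based. The criterion then measures a Euclidean distance from the original data, and the theorem follows from the triangle inequality and the linear independence of four functions. The proof covers equally spaced and random uniform designs and needs only finite error variances. A short supplement shows that bounded noise levels suffice when the errors are rescaled terms of a single iid sequence.

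**AMS 2000 subject classifications:** Primary 62G08; secondary 62G20.

**Keywords and phrases:** Break point detection, discrete splines, minimum description length, strong consistency.

## 1. Introduction

In local linear regression, the best amount of smoothing at a point depends on the second derivative of the curve at that point. Aue, Lee and Wang (2012), hereafter ALW, exploit this by cutting the domain into pieces of nearly constant second derivative and choosing one bandwidth per piece. They find the pieces by applying a minimum description length (MDL) criterion to second differences of the data. Their Theorem 3.1 asserts strong consistency of the estimated break points when the second derivative is piecewise constant, the number of breaks is known, and the noise level decreases like the squared design spacing. The goal of this paper is to prove that theorem more simply.

The original argument works with the differenced data, whose covariance matrix is ill-conditioned. It specializes to equally spaced designs, replaces the covariance matrix by a block diagonal one, and sets aside the differences that straddle a break. It then evaluates sums of entries of the inverse blocks as fifth degree polynomials, in order to find the limits of the fitted levels under each candidate segmentation. We know of no other proof of the theorem.

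For least squares fits to undifferenced data, several approaches are available. Classical asymptotics for segmented regression go back to Feder (1975). Boysen, Bruns and Munk (2009) and Frick, Hohage and Munk (2014) treat multiphase regression and free-knot splines as inverse problems. Yu, Chatterjee and Xu (2020) obtain localization rates for piecewise polynomials with sub-Gaussian errors. Most recently Do, Do and McKinley (2026) used entropy bounds to study continuous piecewise linear signals with Gaussian errors. These papers obtain finer conclusions than consistency, for other estimators and under other assumptions.

The proof below first identifies the criterion of ALW with an ordinary least squares criterion for the undifferenced data. One explicit candidate fit is close to the true curve, so the best fit must be close as well. Finally, a fit that misses a break is quadratic around that break, and so cannot be close. No entry of the covariance matrix or of its inverse is computed, the matrix is not approximated, and no limit of the criterion is needed.

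The ingredients are not new. The first step uses a standard identity for linear models, familiar from the theory of error contrasts (e.g., Harville, 1974). The candidate fit is a discrete spline (Mangasarian and Schumaker, 1971), written in the falling factorial basis of Tibshirani (2014) and Wang, Smola and Tibshirani (2014). The two properties of this basis that we need are essentially cases of Lemmas 2 and 4 of the latter paper; see also Tibshirani (2020). Passing from convergence of the fit to convergence of the breaks is a common device, used for instance by Do, Do and McKinley (2026, Lemma 3 and Theorem 4). Our contribution is to combine these ideas into a short proof for the ALW estimator. All of these steps are proved below.

Section 2 defines the estimator, Section 3 states the results, and Section 4 comments on their scope. The complete proof of the theorem of ALW is in Appendix A. Appendix B proves a supplement that is not used in Appendix A.

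## 2. The segmentation method

### 2.1. Background

For each $n$ the data are

$$y_i=f_0(x_i)+\epsilon_i,\qquad 0\le x_1<\cdots<x_n\le 1.$$

Given the design, the errors are iid with mean zero and finite variance $\sigma^2$. The design, the errors and $\sigma$ may all depend on $n$. Write $\boldsymbol y=\boldsymbol f+\boldsymbol\epsilon$ for the corresponding vectors, and put

$$m=n-2,\qquad d=\max_i(x_{i+1}-x_i),\qquad \Delta_n=\max_i|x_i-i/n|.$$

Note that $d\le 2\Delta_n+1/n$. On $\mathbb R^n$ we use the normalized inner product $\langle\boldsymbol u,\boldsymbol v\rangle=n^{-1}\boldsymbol u^T\boldsymbol v$ and its norm $\|\cdot\|$. A *quadratic* is a polynomial of degree at most two.

### 2.2. Second differencing

Define the $m\times n$ matrix $\boldsymbol D$ by

$$(\boldsymbol{Du})_i=\frac{2}{x_{i+2}-x_i}\left\{\frac{u_{i+2}-u_{i+1}}{x_{i+2}-x_{i+1}}-\frac{u_{i+1}-u_i}{x_{i+1}-x_i}\right\}.\tag{1}$$

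The pseudo data of ALW are $\boldsymbol z=\boldsymbol{Dy}$. Their covariance matrix given the design is $\sigma^2\boldsymbol V$, where

$$\boldsymbol V=\boldsymbol D\boldsymbol D^T.$$

The first nonzero entry of row $i$ of $\boldsymbol D$ is in column $i$. Hence $\boldsymbol D$ has rank $m$ and $\boldsymbol V$ is invertible.

### 2.3. Segmentation by minimum description length

A segmentation with $B$ breaks is given by integers $0=n_0<n_1<\cdots<n_{B+1}=m$. Its $j$-th segment is $\{n_{j-1}+1,\ldots,n_j\}$, of size $m_j$. Its break points are $\boldsymbol\lambda=(\lambda_1,\ldots,\lambda_B)$, where $\lambda_j=n_j/m$. A fixed lower bound on the $m_j$ may be imposed without affecting anything below; ALW use 5.

Let $\hat{\boldsymbol g}$ be the generalized least squares fit, which minimizes $(\boldsymbol z-\boldsymbol g)^T\boldsymbol V^{-1}(\boldsymbol z-\boldsymbol g)$ over all $\boldsymbol g\in\mathbb R^m$ that are constant on each segment. The criterion of ALW is

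$$\begin{aligned}\mathrm{MDL}(B,\boldsymbol\lambda)={}&\log(B+1)+B\log(m-1)+\frac12\sum_{j=1}^{B+1}\log m_j\\&+\frac m2\log\left\{\frac1m(\boldsymbol z-\hat{\boldsymbol g})^T\boldsymbol V^{-1}(\boldsymbol z-\hat{\boldsymbol g})\right\},\end{aligned}\tag{2}$$

with the convention $\log0=-\infty$.

## 3. Theoretical properties

As in ALW, let $f_0$ be continuously differentiable on $[0,1]$, with a piecewise constant second derivative that jumps exactly at the points $0<\lambda_1^0<\cdots<\lambda_{B^0}^0<1$. Equivalently,

$$f_0(x)=q(x)+\sum_{j=1}^{B^0}c_j(x-\lambda_j^0)_+^2,\qquad c_1,\ldots,c_{B^0}\ne0,\tag{3}$$

where $q$ is a quadratic. The number $B^0$ is known, and $\hat{\boldsymbol\lambda}$ denotes any minimizer of $\mathrm{MDL}(B^0,\cdot)$.

ALW take the design points to be uniformly distributed. We call the design *uniform* if it is either an equally spaced grid on $[0,1]$, so that $\Delta_n=O(1/n)$, or an ordered iid sample from the uniform distribution on $[0,1]$. The following is their theorem.

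**Theorem 3.1.** *Let $f_0$ satisfy (3) with $B^0$ known, and let the design be uniform. Suppose that $\sigma\sim d^2$, or more generally that $\sigma=O(d^2)$ (almost surely, if the design is random). Then*

$$\hat{\boldsymbol\lambda}\xrightarrow{a.s.}\boldsymbol\lambda^0=(\lambda^0_1,\ldots,\lambda^0_{B^0})\qquad(n\to\infty).$$

The proof is in Appendix A. It assumes nothing about the dependence between samples of different sizes. It also requires no bound on the fitted levels and no separation between candidate break points.

The rate condition on $\sigma$ can be dropped when all the errors come from one sequence. Any asymptotically uniform design is then allowed.

**Theorem 3.2.** *Let $f_0$ satisfy (3) with $B^0$ known. Suppose that $\epsilon_i=\sigma\xi_i$, where $\xi_1,\xi_2,\ldots$ is a single iid sequence with mean zero and variance one. If $\Delta_n\to0$ and $\sigma=O(1)$ almost surely, then $\hat{\boldsymbol\lambda}\to\boldsymbol\lambda^0$ almost surely.*

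In particular, $\sigma$ may be constant. The additional argument is in Appendix B.

## 4. Concluding remarks

Second differencing creates strongly correlated errors, but weighting by $\boldsymbol V^{-1}$ cancels this effect exactly. Second derivative segmentation is therefore a penalized least squares fit of a discrete quadratic spline to the original data, and its consistency is easiest to see in that form. Like the theorem of ALW, the results here concern a global minimizer of (2) with $B^0$ known. They make no claim about the stepwise search used in practice, the estimation of $B^0$, or rates of convergence.

## Appendix A: Proof of Theorem 3.1

Throughout the appendices we write $B=B^0$.

### A.1. The matrices $\boldsymbol D$ and $\boldsymbol V$

**Lemma A.1.** *Let $1\le k\le l\le m$ and $c\in\mathbb R$. Then $(\boldsymbol{Du})_i=2c$ for $k\le i\le l$ if and only if there is a quadratic $p(x)=a+bx+cx^2$ with $u_i=p(x_i)$ for $k\le i\le l+2$.*

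*Proof.* By (1), the functions $1$, $x$ and $x^2$ have second differences $0$, $0$ and $2$. This gives the "if" part. Conversely, choose $a$ and $b$ so that $p(x_k)=u_k$ and $p(x_{k+1})=u_{k+1}$. Since $u_i$, $u_{i+1}$ and $(\boldsymbol{Du})_i$ determine $u_{i+2}$, the agreement extends by induction up to index $l+2$. □

For a segmentation $\boldsymbol\lambda$, define the linear space

$$\mathcal S(\boldsymbol\lambda)=\{\boldsymbol u\in\mathbb R^n:\boldsymbol{Du}\text{ is constant on each segment of }\boldsymbol\lambda\}.$$

**Lemma A.2.** *For every segmentation $\boldsymbol\lambda$,*

$$(\boldsymbol z-\hat{\boldsymbol g})^T\boldsymbol V^{-1}(\boldsymbol z-\hat{\boldsymbol g})=n\min_{\boldsymbol u\in\mathcal S(\boldsymbol\lambda)}\|\boldsymbol y-\boldsymbol u\|^2.$$

*Proof.* For $\boldsymbol r\in\mathbb R^m$, the vector $\boldsymbol w=\boldsymbol D^T\boldsymbol V^{-1}\boldsymbol r$ solves $\boldsymbol{Dw}=\boldsymbol r$ and is orthogonal to the kernel of $\boldsymbol D$. It is therefore the shortest solution, and $\boldsymbol w^T\boldsymbol w=\boldsymbol r^T\boldsymbol V^{-1}\boldsymbol r$. Taking $\boldsymbol r=\boldsymbol{Dy}-\boldsymbol g$ and writing the solutions as $\boldsymbol y-\boldsymbol u$ gives

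$$(\boldsymbol z-\boldsymbol g)^T\boldsymbol V^{-1}(\boldsymbol z-\boldsymbol g)=n\min_{\boldsymbol u:\,\boldsymbol{Du}=\boldsymbol g}\|\boldsymbol y-\boldsymbol u\|^2.$$

Now minimize over the $\boldsymbol g$ that are constant on each segment. □

### A.2. Establishing Theorem 3.1

Let $\hat{\boldsymbol u}$ be the point of $\mathcal S(\hat{\boldsymbol\lambda})$ nearest to $\boldsymbol y$.

*Step 1: The noise vanishes.* Markov's inequality, applied given the design, yields $P(\|\boldsymbol\epsilon\|>n^{3/4}\sigma)\le n^{-3/2}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function $F_n$ of an iid sample from $F$ satisfies $P(\sup|F_n-F|>t)\le2e^{-2nt^2}$. For the random design $F_n(x_i)=i/n$, so $P(\Delta_n>n^{-2/5})\le2\exp(-2n^{1/5})$.

Both bounds are summable. By the Borel–Cantelli lemma, for either design we have almost surely $\Delta_n=O(n^{-2/5})$ and $\|\boldsymbol\epsilon\|=O(n^{3/4}d^2)=O(n^{3/4-4/5})$. In particular,

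$$\Delta_n\to0,\qquad d\to0,\qquad\|\boldsymbol\epsilon\|\to0.\tag{4}$$

Fix an outcome for which (4) holds. The rest of the proof is deterministic.

*Step 2: One candidate is close to $\boldsymbol f$.* For large $n$, each $\lambda_j^0$ lies between two consecutive design points, say

$$s_j=x_{n_j^*+1}\le\lambda_j^0<x_{n_j^*+2}=t_j.$$

Since $\Delta_n\to0$, we have $n_j^*/m\to\lambda_j^0$. Hence the $n_j^*$ define an admissible segmentation $\boldsymbol\lambda^*$ for large $n$. Put

$$\psi_j(x)=(x-s_j)(x-t_j)\mathbf 1\{x>\lambda_j^0\},\qquad u_i^*=q(x_i)+\sum_{j=1}^Bc_j\psi_j(x_i).$$

The value $\psi_j(x_i)$ equals $0$ for $i\le n_j^*+2$, and equals $(x_i-s_j)(x_i-t_j)$ for $i\ge n_j^*+1$. By Lemma A.1, its second differences are $0$ for $i\le n_j^*$ and $2$ for $i>n_j^*$. Thus $\boldsymbol u^*\in\mathcal S(\boldsymbol\lambda^*)$.

Both $s_j$ and $t_j$ are within $d$ of $\lambda_j^0$, so $\psi_j(x)\to(x-\lambda_j^0)_+^2$ uniformly on $[0,1]$. By (3), $\|\boldsymbol u^*-\boldsymbol f\|\to0$.

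*Step 3: The fit is close to $\boldsymbol f$.* By (2) and Lemma A.2, $\hat{\boldsymbol\lambda}$ minimizes

$$(m_1\cdots m_{B+1})^{1/(2m)}\min_{\boldsymbol u\in\mathcal S(\boldsymbol\lambda)}\|\boldsymbol y-\boldsymbol u\|.$$

The first factor lies between $1$ and $\rho_n=m^{(B+1)/(2m)}$, and $\rho_n\to1$. Comparison with $\boldsymbol\lambda^*$ gives

$$\|\boldsymbol y-\hat{\boldsymbol u}\|\le\rho_n\|\boldsymbol y-\boldsymbol u^*\|\le\rho_n\big(\|\boldsymbol\epsilon\|+\|\boldsymbol u^*-\boldsymbol f\|\big).\tag{5}$$

The right side tends to zero, and therefore

$$\|\hat{\boldsymbol u}-\boldsymbol f\|\le\|\boldsymbol y-\hat{\boldsymbol u}\|+\|\boldsymbol\epsilon\|\to0.$$

*Step 4: No break is missed.* Take $\delta>0$ so small that the intervals $[\lambda_j^0-\delta,\lambda_j^0+\delta]$ are disjoint and lie in $(0,1)$. Let $J$ be one of them, let $I=\{i:i/m\in J\}$, and put $\boldsymbol\phi(x)=(f_0(x),1,x,x^2)^T$. Since $\boldsymbol\phi$ is continuous and $\Delta_n\to0$, convergence of Riemann sums gives

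$$\boldsymbol G_n=\frac1n\sum_{i\in I}\boldsymbol\phi(x_i)\boldsymbol\phi(x_i)^T\longrightarrow\int_J\boldsymbol\phi(x)\boldsymbol\phi(x)^T\,dx.$$

As $f_0''$ jumps inside $J$, the four components of $\boldsymbol\phi$ are linearly independent on $J$, and the limit is positive definite. So there is a $\gamma>0$ such that the smallest eigenvalue of $\boldsymbol G_n$ is at least $\gamma$ for all large $n$.

Suppose that, for such an $n$, the interval $J$ contains no estimated break point. Then $I$ lies within one segment of $\hat{\boldsymbol\lambda}$. By Lemma A.1 there are $a,b,c$ with $\hat u_i=a+bx_i+cx_i^2$ for $i\in I$. With $\boldsymbol\theta=(1,-a,-b,-c)^T$,

$$\|\hat{\boldsymbol u}-\boldsymbol f\|^2\ge\frac1n\sum_{i\in I}\{f_0(x_i)-\hat u_i\}^2=\boldsymbol\theta^T\boldsymbol G_n\boldsymbol\theta\ge\gamma\,\boldsymbol\theta^T\boldsymbol\theta\ge\gamma.$$

By Step 3 this can happen for only finitely many $n$.

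Thus, for large $n$, each of the $B$ disjoint intervals contains one of the $B$ estimated break points. Both lists are in increasing order, so $|\hat\lambda_j-\lambda_j^0|\le\delta$ for every $j$. Since $\delta$ can be arbitrarily small, the theorem follows. □

## Appendix B: Proof of Theorem 3.2

Step 2 and inequality (5) use only $\Delta_n\to0$. Step 4 uses in addition that $\boldsymbol v=\hat{\boldsymbol u}-\boldsymbol f$ satisfies $\|\boldsymbol v\|\to0$, so it suffices to prove this. By the strong law of large numbers, almost surely

$$M_n=\frac1n\max_{k\le n}\Big|\sum_{i\le k}\xi_i\Big|\to0,\qquad\frac1n\max_{k\le n}\Big|\sum_{i\le k}(\xi_i^2-1)\Big|\to0.\tag{6}$$

Fix an outcome for which (6) holds, $\Delta_n\to0$ and $\sigma=O(1)$.

For a block $I=\{k+1,\ldots,l\}\subset\{1,\ldots,n\}$, let $\boldsymbol P_I$ be the orthogonal projection onto the vectors that vanish outside $I$ and are quadratic in $x_i$ on $I$. Write $\boldsymbol\xi=(\xi_1,\ldots,\xi_n)^T$. We claim that

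$$\omega_n=\max_I\|\boldsymbol P_I\boldsymbol\xi\|\to0.$$

By compactness, it is enough to prove this along subsequences on which a maximizing block satisfies $k/n\to s$ and $l/n\to t$.

If $s=t$, then $\omega_n^2\le n^{-1}\sum_{i\in I}\xi_i^2\to0$ by (6). If $s<t$, put $\boldsymbol\pi(x)=(1,x,x^2)^T$. For large $n$ we have $\omega_n^2=\boldsymbol b_n^T\boldsymbol H_n^{-1}\boldsymbol b_n$, where

$$\boldsymbol b_n=\frac1n\sum_{i\in I}\xi_i\boldsymbol\pi(x_i),\qquad\boldsymbol H_n=\frac1n\sum_{i\in I}\boldsymbol\pi(x_i)\boldsymbol\pi(x_i)^T\longrightarrow\int_s^t\boldsymbol\pi(x)\boldsymbol\pi(x)^T\,dx.$$

The limit is positive definite. The weights $1$, $x_i$ and $x_i^2$ are nondecreasing in $i$ and lie in $[0,1]$, so summation by parts bounds each entry of $\boldsymbol b_n$ in absolute value by $2M_n$. This proves the claim.

By (3) and Lemma A.1, the true and estimated breaks cut $\{1,\ldots,n\}$ into at most $2B+1$ blocks, on each of which $v_i$ is quadratic in $x_i$. Thus $\boldsymbol v=\sum_I\boldsymbol P_I\boldsymbol v$, with the sum taken over these blocks, and

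$$|\langle\boldsymbol\epsilon,\boldsymbol v\rangle|=\sigma\Big|\sum_I\langle\boldsymbol P_I\boldsymbol\xi,\boldsymbol v\rangle\Big|\le(2B+1)\sigma\omega_n\|\boldsymbol v\|.$$

Finally, $\|\boldsymbol\epsilon\|$ is bounded by (6), so (5) gives $\|\boldsymbol\epsilon-\boldsymbol v\|^2\le\|\boldsymbol\epsilon\|^2+o(1)$. Expanding the left side,

$$\|\boldsymbol v\|^2\le2(2B+1)\sigma\omega_n\|\boldsymbol v\|+o(1).$$

Since $\sigma\omega_n\to0$, it follows that $\|\boldsymbol v\|\to0$. □
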